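\documentclass{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\calB}{\mathcal B}
\newcommand{\calE}{\mathcal E}
\newcommand{\calF}{\mathcal F}
\newcommand{\calG}{\mathcal G}
\newcommand{\calU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\La}{\Lambda}
\newcommand{\half}{\frac12}
\newcommand{\nproof}{\noindent{\bf Proof:\ }}
\newcommand{\nqed}{\hspace*{\fill}$\square$\bigskip}

\begin{document}

\title{Iterated Innovations of Every Countable Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent
Let $U$ be an observation process whose law under $P$ is equivalent to the Wiener measure $\mu$, with $H(\mu|U(P))<\infty$, and let $\nu$ be the Girsanov measure under which $U$ is a Brownian motion. We take the innovation of $U$ under $P$, then the innovation of the result under $\nu$, and so on alternately. We prove that this procedure extends through the limit ordinals and that it reaches, at a countable ordinal, a process for which Kailath's innovation conjecture is true. Every countable ordinal occurs, even for likelihood ratios uniformly close to one, and the entropy which remains at the end is not a Borel function of the law of $U$. The main tool is of separate interest: every law equivalent to $\mu$ is the midpoint of two laws which satisfy the conjecture and whose densities with respect to it are uniformly close to one.
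\end{abstract}

\maketitle

\section{\bf Introduction}
\noindent
Write $W=C_0([0,1],\R^d)$, let $\mu$ be the Wiener measure on $W$ and let $H$ be the Cameron-Martin space, with $|h|_H^2=\int_0^1|\dot h_s|^2ds$. On a filtered probability space $(\Omega,\calF,(\calF_t),P)$ consider an observation process and its innovation,
$$
U_t=B_t+\int_0^t\dot u_s\,ds,\qquad Z=U-\hat u,\qquad \hat u_t=\int_0^tE_P[\dot u_s|\calU_s]\,ds\,.
$$
Here $B$ is a Brownian motion, $\dot u$ is adapted and square integrable, and $(\calU_t)$ is the filtration of $U$. The innovation conjecture of P. Frost \cite{Fr} and T. Kailath \cite{Kai} is the assertion that $Z$ generates $(\calU_t)$. Suppose that the law $\al$ of $U$ is equivalent to $\mu$, let $\nu$ be the Girsanov measure which removes the drift $\hat u$, and suppose that
\begin{equation}
\label{finite}
H(\mu|\al)=\half E_\nu[|\hat u|_H^2]<\infty\,,
\end{equation}
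where $H(\cdot|\cdot)$ is the relative entropy. A.S. \"Ust\"unel \cite{U-inn} has proved that the conjecture then holds for $U$ exactly when
\begin{equation}
\label{crit}
H(Z(\nu)|\mu)=\half E_\nu[|\hat u|_H^2]\,.
\end{equation}
His proof exchanges the roles of the two processes: under $\nu$ the noise is $U$ and the observation is $Z$. Thus $Z$ has an innovation of its own under $\nu$, this one has an innovation under $P$, and we obtain a sequence
$$
X^0=U,\quad X^1=Z,\quad X^2,\quad X^3,\ \ldots
$$
of Brownian motions, alternately under $\nu$ and under $P$, with decreasing filtrations. If the conjecture holds for $U$, the sequence is $U,Z,U,Z,\ldots$ We ask what happens when it fails. Does the procedure lead to a process which satisfies the conjecture, how long does this take, and is there a formula like (\ref{crit}) for the entropy which survives?

The earlier work that we know of concerns a single step. The conjecture is true for signals independent of the noise \cite{A-M} and false for B. Tsirelson's drift \cite{Tsi}. It may even happen that no Brownian motion generates $(\calU_t)$ \cite{DFST}, and this with $d\al/d\mu$ uniformly close to one \cite{F-T}. Criteria for the conjecture are given in \cite{U-ent,U-inn} by means of the entropy, and by R. Lassalle \cite{Las} by means of spectral measures. The closest result is Example 2.18 of \cite{U-per}, where one innovation is applied to a non-invertible shift in order to produce a nontrivial adapted shift which preserves $\mu$. These results do not say whether information can be lost again at a second step.

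Under (\ref{finite}) we show that $X^{2n}$ converges, in the mean square of the Cameron-Martin distance, to a process $X^\omega$. The procedure can be restarted from $X^\omega$ and continued in the same way through the countable ordinals. At some countable ordinal, which we call the rank of $\al$, it settles on a pair $(U^\infty,Z^\infty)$ which satisfies the conjecture (Theorem \ref{conv-thm}). The conjecture for $U$ itself is the statement that the rank is zero. Our main result, Theorem \ref{rank-thm}, says that for every countable ordinal $\eta$ and every $\eps>0$ there is a law of rank exactly $\eta$ with
$$
e^{-\eps}\le\frac{d\al}{d\mu}\le e^{\eps}\,.
$$
In particular the conjecture can fail for all the $X^n$ and again for their limit. Finally, among the laws which satisfy (\ref{finite}), the terminal entropy $H(Z^\infty(\nu)|\mu)$ is not a Borel function of $\al$ (Theorem \ref{borel-thm}), whereas both sides of (\ref{crit}) are. In this sense the last question has a negative answer.

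Here is the idea of the construction. We prove in Theorem \ref{cube-thm} that any law equivalent to $\mu$ can be made to satisfy the conjecture by revealing one fair sign, which is almost independent of the path. On the other hand, a variant of Tsirelson's example has a fair sign which its innovation forgets. We put copies of this example on disjoint time intervals and let the sign of one copy protect a later copy. The loss of the first sign removes the protection, so the second sign is lost at the next step, and so on along a well-founded tree. Ordinal ranks and non-Borel phenomena of this kind are familiar in topological dynamics, cf. \cite{B-F,B-M}, and the descriptive set theory that we use is classical \cite{Kec}.

\section{\bf Strong laws on the canonical space}
\noindent
Let $(\calB^0_t)$ be the canonical filtration of $W$ and $(\calB_t)$ its $\mu$-completion. All other $\sigma$-algebras and filtrations are understood up to negligible sets. Every $(\calB_t)$-stopping time is predictable, hence it is almost surely equal to a $(\calB^0_t)$-stopping time (\cite{D-M}, IV.78). We denote by $L^0_a(\mu,H)$ the space of $H$-valued maps $a$ with adapted derivative, with the topology of convergence in probability, and we put
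$$
\ell_t(a)=\int_0^t\dot a_s\,dW_s-\half\int_0^t|\dot a_s|^2ds\,,\qquad \rho(\delta a)=\exp\ell_1(a)\,.
$$
Let $\calE$ be the set of probabilities equivalent to $\mu$, with the total variation distance. It is separable, and its Borel $\sigma$-algebra is generated by the maps $\al\mapsto\al(A)$. By It\^o's representation theorem each $\al\in\calE$ is equal to $\rho(\delta a)\mu$ for a unique $a\in L^0_a(\mu,H)$, called its drift. We have, with values in $[0,\infty]$ (cf. \cite{Fol}),
\begin{equation}
\label{energy}
H(\al|\mu)=\half E_\al[|a|_H^2]\,,\qquad H(\mu|\al)=\half E_\mu[|a|_H^2]\,.
\end{equation}

\begin{definition}
Let $\al\in\calE$ have the drift $a$.
\begin{itemize}
\item We write $V_\al=I_W-a$. By Girsanov's theorem $V_\al(\al)=\mu$.
\item The dual of $\al$ is $\al^*=V_\al(\mu)$. It belongs to $\calE$.
\item The law $\al$ is called strong if $V_\al$ generates the filtration $(\calB_t)$.
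\end{itemize}
\end{definition}

\noindent
If a process $X$ has the law $\al$ under a probability $Q$, then $V_\al(X)$ is the martingale part of $X$ in its own filtration, that is, its innovation under $Q$. Hence $\al$ is strong exactly when $X$ satisfies the innovation conjecture under $Q$.

The first lemma is essentially contained in \cite{U-per} (Theorems 2.2 and 2.7 and Example 2.18). We include the short proof.

\begin{lemma}
\label{dual-lem}
Let $\al=L\mu\in\calE$ and define $\ga\in\calE$ by $d\ga/d\mu=L/E_\mu[L|V_\al]$. Then $V_\ga=V_{\al^*}\circ V_\al$ and $\ga^*=\mu$. Moreover, the following are equivalent:
\begin{enumerate}
\item[(a)] $\al$ is strong;
\item[(b)] $V_\al$ has an almost sure Borel left inverse;
\item[(c)] $L$ is $\sigma(V_\al)$-measurable;
\item[(d)] $V_{\al^*}\circ V_\al=I_W$ almost surely.
\end{enumerate}
\end{lemma}
\nproof
Let $a$ and $a^*$ be the drifts of $\al$ and $\al^*$, and put $b=a^*\circ V_\al$. The map $V_\al$ sends $\al$ to $\mu$ and $\mu$ to $\al^*$, so $\rho(\delta a^*)\circ V_\al=1/E_\mu[L|V_\al]$. Since $\ell_1(a^*)\circ V_\al=\ell_1(b)-(a,b)_H$, we get
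$$
\frac{d\ga}{d\mu}=\exp\big(\ell_1(a)+\ell_1(b)-(a,b)_H\big)=\rho(\delta(a+b))\,.
$$
Thus $V_\ga=I_W-a-b=V_{\al^*}\circ V_\al$ and $\ga^*=V_{\al^*}(\al^*)=\mu$. The implications (a)$\Rightarrow$(b)$\Rightarrow$(c) are clear. Under (c) we have $\ga=\mu$, which gives (d). Finally (d) implies (a) because $V_{\al^*}$ is adapted.
\nqed

\begin{lemma}
\label{top-lem}
The strong laws form a $G_\delta$ subset of $\calE$. The map $(\al,w)\mapsto V_\al(w)$ has a jointly Borel version, and $\al\mapsto\al^*$ is Borel.
\end{lemma}
\nproof
Let $\al_n\to\al$. By Doob's inequality the density martingales converge uniformly in probability. They are continuous, so the quadratic variations of the differences tend to zero in probability. The density martingale of $\al$ has almost surely a positive minimum, hence the drifts converge in $L^0_a(\mu,H)$. Thus $\al\mapsto V_\al$ is continuous in probability. As $\calE$ is separable, there is a jointly Borel version, and $\al^*(A)=\mu(V_\al\in A)$ is Borel in $\al$.

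Let $(\varphi_j)\subset C_b(W)$ be a sequence which separates points. The functions
$$
\al\mapsto\inf_{\psi\in C_b(W)}E_\mu\big[|\varphi_j-\psi\circ V_\al|\big]
$$
are nonnegative and upper semicontinuous, so their common zero set is a $G_\delta$. By Lemma \ref{dual-lem}(b) this is the set of strong laws.
\nqed

\noindent
We use the jointly Borel version whenever the law is random. For an interval $\Delta=[s,t]$, the \emph{block} of $w$ on $\Delta$ is the element of $W$ defined by
$$
w^\Delta(r)=(t-s)^{-1/2}\big(w(s+r(t-s))-w(s)\big),\qquad r\in[0,1]\,.
$$
Innovations can be calculated block by block:

\begin{lemma}
\label{block-lem}
Let $X$ have the law $\al\in\calE$, let $\Delta=[s,t]$ and let $\kappa$ be the conditional law of $X^\Delta$ given $(X_r,\,r\le s)$. Then almost surely $\kappa\in\calE$ and $(V_\al(X))^\Delta=V_\kappa(X^\Delta)$.
\end{lemma}
\nproof
We may work on $W$. Under $\mu$ the block $w^\Delta$ has the law $\mu$ and is independent of $\calB_s$. By Bayes' formula the density of $\kappa$ is $\exp(\ell_t(a)-\ell_s(a))$, regarded as a function of $w^\Delta$ with the path before $s$ frozen. By scaling this function is $\rho(\delta a^\Delta)$. Hence the drift of $\kappa$ is $a^\Delta$.
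\nqed

\noindent
A drift is called elementary if $\dot a_t=\sum_i\phi_i1_{(t_i,t_{i+1}]}(t)$, where $(t_i)$ is a finite partition and $\phi_i$ is bounded and $\calB^0_{t_i}$-measurable. Such drifts are dense in $L^0_a(\mu,H)$ and their laws are strong, which gives the well-known density of the strong laws in total variation. We need a much finer approximation.

\begin{theorem}
\label{dense-thm}
For every $\beta\in\calE$ and $\eps>0$ there is a strong law $\al\in\calE$ such that $e^{-\eps}\beta\le\al\le e^\eps\beta$.
\end{theorem}
\nproof
Let $b$ be the drift of $\beta$. Choose elementary drifts $a^n$, $n\ge1$, so close to $b$ that the continuous processes $D^n=\ell(a^n)-\ell(b)$ satisfy
$$
\mu\Big(\sup_t|D^n_t|\ge\eps2^{-n-1}\Big)\le2^{-n}\,.
$$
Put $\tau_0=0$ and
$$
\tau_n=\inf\big\{t\ge\tau_{n-1}:\ |D^n_t-D^n_{\tau_{n-1}}|\ge\eps2^{-n}\big\}\wedge1\,.
$$
We take versions which form an increasing sequence of $(\calB^0_t)$-stopping times bounded by $1$. Since $\mu(\tau_n<1)\le2^{-n}$, the Borel set $A=\bigcup_n\{\tau_n=1\}$ has full measure. Define $a\in L^0_a(\mu,H)$ by $\dot a=\sum_n\dot a^n1_{(\tau_{n-1},\tau_n]}$. For all $t$,
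$$
|\ell_t(a)-\ell_t(b)|\le\sum_n|D^n_{t\wedge\tau_n}-D^n_{t\wedge\tau_{n-1}}|\le\eps\,.
$$
The positive local martingale $\exp\ell(a)$ is dominated by a multiple of the martingale $\exp\ell(b)$, hence it is a martingale. Therefore $\al=\rho(\delta a)\mu$ belongs to $\calE$ and satisfies the required bounds.

We claim that $I_W-a$ is injective on $A$. Let $w,w'\in A$ have the same image, let $s$ be the largest time such that $w=w'$ on $[0,s]$, and suppose that $s<1$. There is an $n$ with $\tau_{n-1}(w)\le s<\tau_n(w)$. This event belongs to $\calB^0_s$, so it also holds for $w'$. Consequently both paths use the drift $\dot a^n$ on a right neighbourhood of $s$. On a smaller one, $\dot a^n$ is a constant determined by the path on $[0,s]$. Hence $w=w'$ there, which is a contradiction. By the Lusin-Souslin theorem $V_\al$ has a Borel left inverse on $A$, and Lemma \ref{dual-lem} applies.
\nqed

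\noindent
Baire category was brought into the study of adapted shifts by A.V. Skorokhod \cite{Sko}. Theorem \ref{dense-thm} allows us to use it in $L^\infty$, where a perturbation can be both added to and subtracted from a density. Let $C=\{-1,0,1\}^\N$, where $\N=\{0,1,\ldots\}$.

\begin{theorem}
\label{cube-thm}
Let $\beta\in\calE$ and $0<\eps<1$. There are bounded functions $f_n$ with $E_\beta[f_n]=0$ and $\sum_n\|f_n\|_\infty<\eps$ such that
$$
\beta[c]=\Big(1+\sum_nc_nf_n\Big)\beta
$$
is strong for every $c\in C\setminus\{0\}$. In particular $\beta$ is the midpoint of the two strong laws $(1\pm f_0)\beta$.
\end{theorem}
\nproof
Let $F$ be the space of $g\in L^\infty(\beta)$ with $E_\beta[g]=0$. By Lemma \ref{top-lem} and Theorem \ref{dense-thm}, the elements $g$ of its open unit ball for which $(1+g)\beta$ is strong form an intersection $\bigcap_jO_j$ of dense open subsets of this ball. Let $\mathcal D$ be the open ball of radius $\eps$ in the Banach space $\ell^1(F)$. For $j,m\in\N$ put
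$$
A_{j,m}=\Big\{f\in\mathcal D:\ \sum_nc_nf_n\in O_j\ \text{ for all $c\in C$ with $c_m\ne0$}\Big\}\,.
$$
For a fixed $f$ the sums which appear here form a compact subset of $F$. Replacing $f$ by $f'$ moves each of them by at most $\|f-f'\|_{\ell^1(F)}$. Hence $A_{j,m}$ is open.

To see that it is dense, take a finitely supported $f\in\mathcal D$ and let only its coordinate $f_m$ vary in a small ball. There are finitely many conditions to satisfy, each of the form $\pm f_m+g\in O_j$ with $g$ fixed, and each of them holds on a dense open subset of that ball. So $f$ lies in the closure of $A_{j,m}$. By Baire's theorem $\bigcap_{j,m}A_{j,m}$ is not empty, and any of its elements has the stated property.
\nqed

\begin{corollary}
Let $U$ have a law $\beta\in\calE$ under $P$ and let $\eps>0$. On an extension of the probability space there is a fair sign $\sigma$, with $|P(\sigma=1|U)-\half|<\eps$, such that $U$ satisfies the innovation conjecture under both $P(\,\cdot\,|\sigma=1)$ and $P(\,\cdot\,|\sigma=-1)$.
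\end{corollary}
\nproof
Take $P(\sigma=\pm1|\calF)=\half(1\pm f_0(U))$.
\nqed

\noindent
The other ingredient is a law whose innovation forgets a sign.

\begin{lemma}
\label{sign-lem}
For every $\eps>0$ there are $\ga\in\calE$ and a Borel map $k:W\to\{-1,1\}$ such that $|\log(d\ga/d\mu)|\le\eps$, $\ga^*=\mu$ and, under $\mu$, the sign $k$ is fair and independent of $V_\ga$.
\end{lemma}
\nproof
Let $t_n=2^{-n}$ and let $\theta_n(w)$ be the fractional part of
$$
\frac{w^1(t_n)-w^1(t_{n+1})}{t_n-t_{n+1}}\,,
$$
where $w^1$ is the first coordinate of $w$. Tsirelson's drift is $\dot b_t=(\theta_n,0,\ldots,0)$ for $t\in(t_n,t_{n-1}]$, $n\ge1$. Under $\beta=\rho(\delta b)\mu$, each $\theta_n$ is uniform on $[0,1)$ and independent of $V_\beta$ (\cite{Tsi}; \cite{R-Y}, Chapter IX, Section 3).

Let $\tau$ be a $(\calB^0_t)$-version of $\inf\{t:|\ell_t(b)|\ge\eps/2\}\wedge1$, which is almost surely positive. Put $b^\tau_t=b_{t\wedge\tau}$ and $\al=\rho(\delta b^\tau)\mu$. The path $w'=V_\beta(w)+b^\tau(w)$ coincides with $w$ on $[0,\tau(w)]$. Hence $b^\tau(w')=b^\tau(w)$ and $V_\al(w')=V_\beta(w)$. By weak uniqueness for bounded drifts, $w'$ has the law $\al$ under $\beta$. Since $\theta_n(w')=\theta_n(w)$ for large $n$, every Borel map $G:W\to W$ satisfies
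\begin{equation}
\label{diffuse}
\al(G\circ V_\al=I_W)\le\sum_n\beta(\theta_n\circ G\circ V_\beta=\theta_n)=0\,.
\end{equation}

Let $\ga$ be associated with $\al$ as in Lemma \ref{dual-lem}. Then $\ga^*=\mu$ and $|\log(d\ga/d\mu)|\le\eps$. As $V_\ga$ is a function of $V_\al$, (\ref{diffuse}) gives $\mu(G\circ V_\ga=I_W)=0$ for every Borel $G$. Hence the conditional law of $w$ given $V_\ga$ under $\mu$ is almost surely without atoms, since otherwise we could select an atom measurably. Identify $W$ with $[0,1]$ by a Borel isomorphism. The conditional distribution function, evaluated at $w$, is then uniform and independent of $V_\ga$. Let $k=1$ where it exceeds $\half$ and $k=-1$ elsewhere.
\nqed

\section{\bf The iteration on a general probability space}
\noindent
Let $\calE_2=\{\al\in\calE:H(\mu|\al)<\infty\}$. In this section $P$ and $\nu$ are equivalent probabilities on $(\Omega,\calF)$, and $U:\Omega\to W$ satisfies $U(\nu)=\mu$ and $U(P)=\al\in\calE_2$. This covers the situation of the introduction. An ordinal $\lambda+n$, where $\lambda$ is zero or a limit and $n\in\N$, has by definition the parity of $n$. We put
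$$
P_\xi=\nu\ \text{ if $\xi$ is even},\qquad P_\xi=P\ \text{ if $\xi$ is odd}.
$$

\begin{theorem}
\label{conv-thm}
Assume that $\al\in\calE_2$. There is a unique family $(X^\xi)$, indexed by the countable ordinals, such that $X^0=U$, $X^{\xi+1}$ is the innovation of $X^\xi$ under $P_{\xi+1}$ and, for every limit ordinal $\lambda$,
$$
\lim_{\xi\uparrow\lambda,\ \xi\ \rm even}E_\nu\big[|X^\xi-X^\lambda|_H^2\big]=0\,.
$$
Each $X^\xi$ is a $P_\xi$-Brownian motion, and the filtrations of these processes decrease. There is a least countable ordinal $\eta$ such that $X^\eta$ and $X^{\eta+1}$ have the same filtration. For $\xi\ge\eta$ the process $X^\xi$ takes only one value $U^\infty$ at even $\xi$ and one value $Z^\infty$ at odd $\xi$. The process $Z^\infty$ is the innovation of $U^\infty$ under $P$ and generates its filtration. Finally, with $h_\xi=H(X^\xi(\nu)|X^\xi(P))$,
\begin{equation}
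\label{pyth}
\half E_\nu\big[|U-U^\infty|_H^2\big]=\sum_{\xi<\eta,\ \xi\ \rm even}(h_\xi-h_{\xi+1})\le h_0-h_\eta\,.
\end{equation}
\end{theorem}
\nproof
We construct the family by induction. If $X^\xi$ is a $P_\xi$-Brownian motion, then $\al_\xi=X^\xi(P_{\xi+1})$ belongs to $\calE$. The process $X^{\xi+1}=V_{\al_\xi}(X^\xi)$ is a $P_{\xi+1}$-Brownian motion adapted to the filtration of $X^\xi$, and $\al_{\xi+1}=\al_\xi^*$. As the filtrations decrease, so do the numbers $h_\xi$, and $h_0=H(\mu|\al)$ is finite. We have $h_\xi=H(\mu|\al_\xi)$ for even $\xi$ and $h_\xi=H(\al_\xi|\mu)$ for odd $\xi$. In both cases (\ref{energy}) gives
\begin{equation}
\label{hxi}
h_\xi=\half E_\nu\big[|X^\xi-X^{\xi+1}|_H^2\big]\,.
\end{equation}

Let $\xi$ be even and put $b=X^\xi-X^{\xi+1}$. Under $\nu$ the process $X^{\xi+1}$ is the Brownian motion $X^\xi$ plus the square integrable adapted drift $-b$. Its innovation is therefore $X^{\xi+2}=X^{\xi+1}+\pi b$, where $\pi$ is the orthogonal projection of $L^2(\nu,H)$ onto the elements adapted to the filtration of $X^{\xi+1}$. Hence
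$$
d_\xi:=X^\xi-X^{\xi+2}=b-\pi b\,,\qquad \half E_\nu[|d_\xi|_H^2]=h_\xi-h_{\xi+1}\,,
$$
where we have used (\ref{hxi}). For even $\zeta>\xi$ the element $d_\zeta$ lies in the range of $\pi$, so it is orthogonal to $d_\xi$. The $d_\xi$ thus form an orthogonal family whose squared norms have a sum at most $2h_0$. For a limit ordinal $\lambda$ we can consequently define
\begin{equation}
\label{series}
X^\lambda=U-\sum_{\xi<\lambda,\ \xi\ \rm even}d_\xi\,.
\end{equation}
By induction the same formula holds at every even ordinal, which gives the asserted convergence. As a limit in probability, $X^\lambda$ is a $\nu$-Brownian motion and is adapted to each of the earlier filtrations. This completes the construction, and the uniqueness is clear.

The entropies are finite. By strict convexity, $h_\xi=h_{\xi+1}$ holds exactly when the likelihood ratio of $P$ and $\nu$ on $\sigma(X^\xi)$ is $\sigma(X^{\xi+1})$-measurable. Lemma \ref{dual-lem} then gives
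\begin{equation}
\label{stop}
h_\xi=h_{\xi+1}\iff\al_\xi\text{ is strong}\iff X^{\xi+2}=X^\xi\,.
\end{equation}
A strictly decreasing transfinite sequence of real numbers is countable, so these conditions hold for a least countable $\eta$. From there on the family has period two, and this persists through the limit ordinals. The relation (\ref{pyth}) follows from (\ref{series}) and the orthogonality.
\nqed

\noindent
All the $X^\xi$ are functionals of $U$ determined by $\al$, so the following makes sense.

\begin{definition}
For $\al\in\calE_2$, the ordinal $\eta$ of Theorem \ref{conv-thm} is called the rank of $\al$, and $h_\infty(\al)=h_\eta=H(Z^\infty(\nu)|\mu)$ is called its terminal entropy.
\end{definition}

\noindent
The criterion (\ref{crit}) is the equality $h_0=h_1$. The proof above shows that in general the difference of its two sides is $\half E_\nu[|U-X^2|_H^2]$.

\section{\bf Realization of every countable rank}
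\noindent
We proceed in two steps. We first attach an observation process to a forest and calculate all its iterated innovations, then we choose the forest.

Let $\La$ be the set of finite sequences of elements of $\N$, which we call vertices. The children of $v$ are the sequences $vn$, $n\in\N$. The parity of a vertex is that of its length, and $v\equiv\xi$ means that $v$ and $\xi$ have the same parity.

Put $J_\emptyset=[0,1]$. Given $J_v$, let $\Delta_v$ be its right half, and cut its left half into consecutive intervals $J_{vn}$ of lengths $2^{-n-2}|J_v|$. The intervals $\Delta_v$ have disjoint interiors and total length one. We write $v'\prec v$ if $\Delta_{v'}$ lies to the left of $\Delta_v$. In particular the descendants of a vertex precede it. The block of a process $X$ on $\Delta_v$ is denoted by $X_v$. The map $w\mapsto(w_v)_{v\in\La}$ is an isomorphism of $(W,\mu)$ onto $(W^\La,\mu^{\otimes\La})$ up to negligible sets. So a process whose law is in $\calE$ is determined by its blocks, and its past at the left end of $\Delta_v$ is generated by the blocks $X_{v'}$ with $v'\prec v$.

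Fix $\eps>0$ and numbers $\eps_v>0$ with $\sum_v\eps_v\le\eps$. For each vertex choose $(\ga_v,k_v)$ by Lemma \ref{sign-lem}, then apply Theorem \ref{cube-thm} to $\ga_v$. With small enough parameters we obtain laws $\ga_v[c]$, $c\in C$, which depend on $c$ in a continuous and affine way and satisfy
$$
\ga_v[0]=\ga_v\,,\qquad \ga_v[c]\text{ is strong if }c\ne0\,,\qquad\Big|\log\frac{d\ga_v[c]}{d\mu}\Big|\le\eps_v\,.
$$

Let $\Omega=W^\La$, with coordinates $y_v$, and put $\sigma_v=k_v(y_v)$. For any subset $T$ of $\La$ define the random laws
$$
\Ga^T_v=\ga_v\big[(\sigma_{vn}1_T(vn))_{n\in\N}\big]\,,
$$
and define two probabilities on $\Omega$ by
$$
P^T_i=\Big(\prod_{v\in T,\ v\not\equiv i}\frac{d\Ga^T_v}{d\mu}(y_v)\Big)\,\mu^{\otimes\La},\qquad i=0,1\,.
$$
We say that $v$ is \emph{bound} for $P^T_i$ if it appears in this product, and \emph{free} otherwise. The children of a bound vertex are free. Under $P^T_i$ the free coordinates are independent with the law $\mu$. Given them, the bound coordinates are independent with the laws $\Ga^T_v$.

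We take $\nu=P^T_0$ and $P=P^T_1$, and we define $U$ by its blocks:
$$
U_v=V_{\Ga^T_v}(y_v)\ \text{ if $v\in T$ is odd},\qquad U_v=y_v\ \text{ otherwise}.
$$
By the description just given, $U$ is a $\nu$-Brownian motion. Since $|\log(dP/d\nu)|\le\eps$, the law $\al^T=U(P)$ satisfies
\begin{equation}
\label{close}
e^{-\eps}\mu\le\al^T\le e^\eps\mu\,.
\end{equation}
In particular Theorem \ref{conv-thm} applies.

We call $T$ \emph{admissible} if it contains no infinite sequence in which each term is a child of the preceding one, and if each odd vertex of $T$ has exactly one child in $T$. The height of $v\in T$ is then the countable ordinal
$$
r(v)=\sup\{r(vn)+1:\ vn\in T\}\,,\qquad\sup\emptyset=0\,.
$$
A supremum of even ordinals is even, so by induction $v\equiv r(v)$. For admissible $T$ put
$$
T_\xi=\{v\in T:r(v)\ge\xi\}\,,\qquad\Ga^\xi_v=\Ga^{T_\xi}_v\,,\qquad
z^\xi_v=\begin{cases}V_{\ga_v}(y_v)&\text{if }v\in T\setminus T_\xi,\\ y_v&\text{otherwise,}\end{cases}
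$$
and let $\calG^\xi_v=\sigma(z^\xi_{v'},\,v'\prec v)$. The law $\Ga^\xi_v$ is a function of the variables $z^\xi_{vn}$, so it is $\calG^\xi_v$-measurable. A vertex $v\in T$ has a child in $T_\xi$ exactly when $r(v)>\xi$. Consequently
\begin{equation}
\label{alt}
\Ga^\xi_v\text{ is strong if }r(v)>\xi\,,\qquad\Ga^\xi_v=\ga_v\text{ if }r(v)\le\xi\,.
\end{equation}

\begin{lemma}
\label{prune-lem}
Let $T$ be admissible and $i\in\{0,1\}$. Under $P^T_i$ the family $(z^\xi_v)_{v\in\La}$ has the law $P^{T_\xi}_i$. The conditional law of $z^\xi_v$ given $\calG^\xi_v$ is $\Ga^\xi_v$ if $v\in T_\xi$ and $v\not\equiv i$, and it is $\mu$ otherwise.
\end{lemma}
\nproof
Consider first the vertices which are free for $P^T_i$. By Lemma \ref{sign-lem} their variables $z^\xi_v$ are independent with the law $\mu$. The signs $\sigma_v$ of those among them which lie in $T\setminus T_\xi$ are fair, and they are independent of each other and of these variables.

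Each of these signs enters only the conditional law of its parent, and it does so in an affine way. Averaging over them therefore replaces them by zero and preserves the conditional independence. Hence, given the $z^\xi_v$ of the free vertices, the bound coordinates $y_v$ are independent with the laws $\Ga^\xi_v$. If a bound vertex is not in $T_\xi$, then $\Ga^\xi_v=\ga_v$, so that $z^\xi_v=V_{\ga_v}(y_v)$ has the conditional law $\mu$. This proves the first claim.

Under $P^{T_\xi}_i$, a free coordinate is independent of the family of all the other coordinates except that of its parent, which comes later. The conditional law of a bound coordinate given all the others is $\Ga^{T_\xi}_v$, which depends only on its children, and these come earlier. This proves the second claim.
\nqed

\noindent
The next result says that each innovation removes one layer of leaves from $T$.

\begin{proposition}
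\label{orbit-prop}
Let $T$ be admissible and let $(X^\xi)$ be the iterated innovations of $U$. For every countable $\xi$ and every vertex $v$, almost surely,
\begin{equation}
\label{orbit}
X^\xi_v=\begin{cases}y_v&\text{if $v\notin T$, or if $v\in T_\xi$ and $v\equiv\xi$,}\\ V_{\Ga^\xi_v}(y_v)&\text{otherwise.}\end{cases}
\end{equation}
Moreover $\sigma(X^\xi_{v'},\,v'\prec v)=\calG^\xi_v$.
\end{proposition}
\nproof
We first show that (\ref{orbit}), for a given $\xi$ and all $v$, implies the last claim. By (\ref{alt}) it gives $X^\xi_v=z^\xi_v$, except when $v\in T_\xi$ and $v\not\equiv\xi$. In that case $r(v)>\xi$ by parity, so $\Ga^\xi_v$ is strong. Since $\Ga^\xi_v$ does not depend on $y_v$, Lemma \ref{dual-lem} and Fubini's theorem give
\begin{equation}
\label{inverse}
X^\xi_v=V_{\Ga^\xi_v}(z^\xi_v)\,,\qquad z^\xi_v=y_v=V_{(\Ga^\xi_v)^*}(X^\xi_v)\,.
\end{equation}
Thus $X^\xi_v$ is always a function of $z^\xi$ at $v$ and its children. Conversely, by induction on $r(v)$, the variable $z^\xi_v$ is a function of the blocks of $X^\xi$ at $v$ and its descendants. Descendants come earlier, so the two $\sigma$-algebras coincide.

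We now prove (\ref{orbit}) by induction. For $\xi=0$ it is the definition of $U$.

\smallskip\noindent
{\bf Successor ordinals:} By Lemma \ref{block-lem} we have $X^{\xi+1}_v=V_\kappa(X^\xi_v)$, where $\kappa$ is the conditional law of $X^\xi_v$ given $\calG^\xi_v$ under $P_{\xi+1}$. We read $\kappa$ from Lemma \ref{prune-lem}.
\begin{itemize}
\item If $v\notin T_\xi$, then $X^\xi_v=z^\xi_v$ and $\kappa=\mu$, so the block does not change.
\item If $v\in T_\xi$ and $v\equiv\xi$, then $X^\xi_v=y_v$ and $\kappa=\Ga^\xi_v$. By parity no child of $v$ has the height $\xi$, so $\Ga^\xi_v=\Ga^{\xi+1}_v$. Hence $X^{\xi+1}_v=V_{\Ga^{\xi+1}_v}(y_v)$.
\item If $v\in T_\xi$ and $v\not\equiv\xi$, then $v\in T_{\xi+1}$, and $y_v$ has the conditional law $\mu$. Hence $\kappa=(\Ga^\xi_v)^*$, and (\ref{inverse}) gives $X^{\xi+1}_v=y_v$.
\end{itemize}
In each case we have obtained (\ref{orbit}) for $\xi+1$.

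\smallskip\noindent
{\bf Limit ordinals:} Let $\lambda$ be a limit ordinal and fix $v$. It suffices to check that the right hand side of (\ref{orbit}) is the same for $\lambda$ as for all large even $\xi<\lambda$. If $v\notin T$, or if $v$ is even and $r(v)\ge\lambda$, it is equal to $y_v$. If $r(v)<\lambda$, it is equal to $V_{\ga_v}(y_v)$ as soon as $\xi>r(v)$. In the remaining case $v$ is odd and $r(v)>\lambda$. The only child of $v$ in $T$ then belongs to $T_\lambda$, so $\Ga^\xi_v=\Ga^\lambda_v$ for all $\xi\le\lambda$.
\nqed

\noindent
We can now prove the main result.

\begin{theorem}
\label{rank-thm}
For every countable ordinal $\eta$ and every $\eps>0$ there is a law $\al$ of rank $\eta$ such that
$$
e^{-\eps}\mu\le\al\le e^\eps\mu\qquad\text{and}\qquad h_\infty(\al)=0\,.
$$
Moreover, the laws of rank $\eta$ are dense in $\calE$ for the total variation distance.
\end{theorem}
\nproof
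For each countable $\zeta$ and each vertex $v\equiv\zeta$ there is an admissible set, made of $v$ and some of its descendants, in which $r(v)=\zeta$ and all other heights are smaller. For $\zeta=0$ take $\{v\}$. For $\zeta=\zeta'+1$ add to $v$ such a set for $\zeta'$ and the child $v0$. For a limit $\zeta$ choose odd ordinals $\zeta_n\uparrow\zeta$ and add to $v$ such a set for each pair $\zeta_n$, $vn$.

Do this for $\zeta=\eta$ and delete the top vertex. The heights in a well-founded forest form an initial segment of the ordinals, so we get an admissible set $T$ whose heights are exactly the ordinals smaller than $\eta$. The law $\al=\al^T$ satisfies the bounds by (\ref{close}).

Let $\xi<\eta$ and choose $v\in T$ with $r(v)=\xi$. By Proposition \ref{orbit-prop} we have $X^\xi_v=y_v$ and $X^{\xi+2}_v=V_{\ga_v}(y_v)$. These are not almost surely equal, since the fair sign $k_v$ is independent of $V_{\ga_v}$ under $\mu$. So (\ref{stop}) fails at $\xi$. On the other hand $T_\eta=\emptyset$, so the blocks of $X^\eta$ are the $z^\eta_v$. By Lemma \ref{prune-lem}, $X^\eta$ is a Brownian motion under both $P$ and $\nu$. Hence $h_\eta=0$ and the rank is $\eta$.

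For the last claim, note that the elementary drifts which vanish on some interval $[s,1]$, $0<s<1$, are dense in $L^0_a(\mu,H)$. Their laws are strong and, by Scheff\'e's lemma, dense in $\calE$. Under such a law the block on $[s,1]$ is independent of the past and has the law $\mu$. Give it the law $\al^T$ instead. The new law lies in $\calE_2$, and its density has changed by a factor between $e^{-\eps}$ and $e^\eps$. By Lemma \ref{block-lem} the iteration acts separately on $[0,s]$, where it has period two from the start, and on $[s,1]$. By (\ref{stop}) the rank is $\eta$.
\nqed

\noindent
These laws belong to the filtering model of the introduction. Indeed the canonical process is $V_\al+a$, where $V_\al$ is an $\al$-Brownian motion, and (\ref{energy}) and (\ref{close}) give $E_\al[|a|_H^2]\le2\eps$. We do not claim that $\dot a$ is bounded.

\section{\bf The terminal entropy is not a Borel function}
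\noindent
We now let two trees compete, and we use the last block to record which of them is exhausted first. A tree is a nonempty subset of $\La$ closed under taking initial segments. The trees form a compact subset of $\{0,1\}^\La$. If a tree $S$ is well-founded, that is, has no infinite branch, we denote by $|S|$ the height of its root. Otherwise we put $|S|=\infty$.

\begin{proposition}
\label{race-prop}
There are two numbers $H_+>H_-$ and a Borel map $(S,R)\mapsto\al_{S,R}$, from the set of all pairs of trees into $\calE_2$, such that for well-founded $S$ and $R$,
$$
h_\infty(\al_{S,R})=\begin{cases}H_+&\text{if }|S|\le|R|,\\ H_-&\text{if }|S|>|R|.\end{cases}
$$
\end{proposition}
\nproof
For an even vertex $v$, let $v[S]$ consist of $v$ and of the vertices
$$
v\,n_1\,0\,n_2\,0\cdots n_j\qquad\text{and}\qquad v\,n_1\,0\,n_2\,0\cdots n_j\,0\,,
$$
where $j\ge1$ and $(n_1,\ldots,n_j)\in S$. This is a copy of $S$ with an extra vertex on each edge. Put $p=(0,0)$, $q=(1)$ and
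$$
T=p[S]\cup\{q\}\cup(q0)[R]\,.
$$
The parents $(0)$ and $\emptyset$ of $p$ and $q$ are not in $T$. We keep the measure $\nu=P^T_0$ and the process $U$ of the preceding section, but we now take
$$
P=\exp\big(2\sigma\,y^1_\emptyset(1)-2\big)\,P^T_1\,,\qquad\sigma=\sigma_p\sigma_q\,.
$$
Let $g(t)=(2t,0,\ldots,0)$. The joint law of the coordinates $y_v$, $v\ne\emptyset$, has not changed. The path $y_\emptyset$ under $\nu$, and the path $y_\emptyset-\sigma g$ under $P$, are Brownian motions independent of these coordinates.

Let $\al_{S,R}=U(P)$. It belongs to $\calE_2$, because $H(\nu|P)\le2+\eps$. By Lemma \ref{top-lem}, $U$ and $dP/d\mu^{\otimes\La}$ are jointly Borel in $(S,R)$ and $y$. Hence $\al_{S,R}$ is a Borel function of $(S,R)$. So far we have not used well-foundedness.

Suppose now that $S$ and $R$ are well-founded. Then $T$ is admissible, $r(p)=2\cdot|S|$ and $r(q)=2\cdot|R|+1$, where $2\cdot(\lambda+n)=\lambda+2n$. Thus $m=\min(r(p),r(q))$ is even if $|S|\le|R|$ and odd otherwise. The block $\Delta_\emptyset=[\half,1]$ is the last one, so by Lemma \ref{block-lem} the formula (\ref{orbit}) remains valid for $v\ne\emptyset$. In particular the past of $X^\xi$ at time $\half$ is $\calG^\xi_\emptyset$. Write $x^\xi=X^\xi_\emptyset$.

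For $\xi\le m$ both $p$ and $q$ are in $T_\xi$, so $\sigma$ is $\calG^\xi_\emptyset$-measurable. By Lemma \ref{block-lem} and induction, for $\xi\le m+1$,
$$
x^\xi=y_\emptyset\ \text{ if $\xi$ is even},\qquad x^\xi=y_\emptyset-\sigma g\ \text{ if $\xi$ is odd}.
$$
In particular, under $P_{m+1}$ the block $x^{m+1}$ has the law $\mu$ and is independent of $\calG^{m+1}_\emptyset$.

Let us find its law under $P_m$. Let $o\in\{p,q\}$ be the vertex of height $m$. We have $o\equiv m$ and the parent of $o$ is not in $T$. So, under $P_m$, the coordinate $y_o$ has the law $\mu$ and is independent of the other $y_v$, $v\ne\emptyset$. It enters $\calG^{m+1}_\emptyset$ only through $V_{\ga_o}(y_o)$. By Lemma \ref{sign-lem}, $\sigma_o$ is fair and independent of $\calG^{m+1}_\emptyset$. The other factor of $\sigma$ is $\calG^{m+1}_\emptyset$-measurable, so $\sigma$ is also fair and independent of $\calG^{m+1}_\emptyset$. Now $x^{m+1}=x^m\pm\sigma g$, where $x^m$ is a $P_m$-Brownian motion independent of all the $y_v$, $v\ne\emptyset$. Hence, under $P_m$, the block $x^{m+1}$ is independent of $\calG^{m+1}_\emptyset$ and has the law
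$$
\beta=e^{-2}\cosh(2w^1(1))\,\mu\,.
$$

The drift of $\beta$ has the derivative $(2\tanh(2w^1(t)),0,\ldots,0)$, which is Lipschitz in $w$, so $\beta$ is strong. By Lemma \ref{block-lem}, from stage $m+1$ on the last block alternates between $x^{m+1}$ and $V_\beta(x^{m+1})$, which generate the same $\sigma$-algebra. For large $\xi$ the other blocks have the same joint law under $P$ and $\nu$, by Lemma \ref{prune-lem}, and they are independent of the last one under both measures. Therefore $h_\infty(\al_{S,R})$ is equal to $H_+=H(\beta|\mu)$ if $m$ is even, and to $H_-=H(\mu|\beta)$ if $m$ is odd.

Finally, let $N$ be a standard Gaussian variable. Since $\log\cosh x\ge|x|-\log2$,
\begin{align*}
H_+&=E[\log\cosh(2N+4)]-2\ge2-\log2>1.3\,,\\
H_-&=2-E[\log\cosh(2N)]\le2-2\sqrt{2/\pi}+\log2<1.1\,.
\end{align*}
\nqed

\begin{theorem}
\label{borel-thm}
The function $h_\infty:\calE_2\to[0,\infty)$ is not Borel.
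\end{theorem}
\nproof
Suppose that it is. Then $M=\{(S,R):h_\infty(\al_{S,R})=H_+\}$ is a Borel set of pairs of trees, and a pair of well-founded trees belongs to $M$ exactly when $|S|\le|R|$.

Let $A$ be any Borel subset of $\{0,1\}^\N$. As $A$ is coanalytic, there is a continuous map $x\mapsto S_x$ into the trees such that $x\in A$ if and only if $S_x$ is well-founded (\cite{Kec}, 27.1). The heights in an analytic set of well-founded trees have a countable upper bound (\cite{Kec}, 31.2). So there is a countable $\eta$ with $|S_x|\le\eta$ for all $x\in A$. Fix trees $R$ and $R'$ with $|R|=\eta$ and $|R'|=\eta+1$.

Let $S'_x$ be the tree of pairs of sequences of equal length, one from $S_x$ and one from $R'$, coded by a bijection of $\N^2$ onto $\N$. It depends continuously on $x$ and is always well-founded. An induction on the heights in $R'$ gives $|S'_x|=\min(|S_x|,\eta+1)$. Consequently
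$$
x\in A\iff|S'_x|\le|R|\iff(S'_x,R)\in M\,.
$$
Thus every Borel subset of $\{0,1\}^\N$ is a continuous preimage of the single Borel set $M$, and so belongs to one fixed class of the Borel hierarchy. This is impossible, since the hierarchy does not collapse (\cite{Kec}, 22.4).
\nqed

\end{document}
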